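\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{\bf Optimal Fair Classifiers:\\
Characterization and Computation from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
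Many algorithms for fair classification rest on one structural fact: under
linear group constraints, the most accurate classifier thresholds a corrected
score, and the correction solves a small convex program. This is the main
theorem of Celis, Huang, Keswani and Vishnoi (2018). Existing proofs obtain the
threshold form from a duality theorem or from optimality conditions, and treat
computation separately. We show that the first of these two arguments can be
dropped. The telescoping sum that bounds the running time also gives, in the
limit, the existence and the threshold form of an optimal classifier. The proof
takes about a page and uses no duality theorem, separating hyperplane or
derivative. Read literally, the 2018 statement is false, because the score may
have ties and the convex program may have no minimizer. We give a counterexample
of each kind, prove the literal conclusion whenever neither occurs, prove the
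correct statement in the presence of ties, and determine exactly when a
minimizer exists.
\end{abstract}

\tableofcontents

\section{Introduction}

When a classifier decides who receives a loan or an interview, accuracy is not
the only requirement placed on it. One may also ask that its acceptance rate, or
one of its error rates, be comparable across demographic groups. This raises two
questions: what does the most accurate classifier meeting such requirements look
like, and how can it be found?

Celis, Huang, Keswani and Vishnoi~\cite{CHKV} treat a broad family of fairness
metrics by reducing them to one problem, Group-Fair, in which the performance of
each group must lie in a given interval. Their main
theorem~\cite[Theorem 3.2]{CHKV} addresses both questions for this problem. It
says that a threshold rule $\I[s_{\lambda^\star}(x)>0]$ is optimal, where
$\lambda^\star$ minimizes an explicit convex function $\phi$ and can be computed
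in polynomial time. Their proof has three stages. It invokes strong duality for a
linear program with one variable per feature vector, so possibly infinitely
many. It then derives $\phi$ by a case analysis on pairs of multipliers. Finally,
it quotes a convergence theorem for stochastic subgradient descent.

We replace the three stages by one inequality (Lemma~\ref{lem:main}), proved by
expanding a square along the run of the algorithm. The inequality contains a
free vector $\mu$. Setting $\mu=\lambda^\star$ gives the running time. Letting
the number of steps grow shows instead that a certain affine function of $\mu$
is bounded below. Its slope must then vanish, and this says that the limiting
classifier is fair and optimal.

The statement in~\cite{CHKV} needs two provisos, and no proof can avoid them
(Section~\ref{sec:examples}). The first is that $\phi$ has a minimizer, which
\cite[Section 4.2]{CHKV} in effect assumes by taking $\|\lambda^\star\|$ to be
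bounded. The second is that the threshold rule need not be correct on the set
$\{s_{\lambda^\star}=0\}$. We restrict nothing else. The feature space and the
distribution are arbitrary, equality constraints are allowed, and the step count
is no larger than the original one.

We set up the problem (Section~\ref{sec:model}), state the theorem
(Section~\ref{sec:results}), and prove it together with its extension to
linear-fractional metrics (Section~\ref{sec:proof}). For completeness, we also
deduce the guarantee for the meta-algorithm of~\cite{CHKV}
(Appendix~\ref{app:meta}).

\subsection{Related Work}

Threshold characterizations of this kind descend from the generalized
Neyman--Pearson lemma, whose necessity part is due to Dantzig and
Wald~\cite{DW}; see Zeng et al.~\cite{ZDC} for the Neyman--Pearson approach to
fairness. Menon and Williamson~\cite{MW} use linear programming duality, and
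already point out that a minimizer of the Lagrangian need not solve the
constrained problem. Xian and Zhao~\cite{XZ} use duality and complementary
slackness, and remove ties by assumption or by perturbation. Chen et
al.~\cite{CKL} assume continuously distributed scores. Zhang et al.~\cite{Zhang}
allow ties under a strict feasibility assumption. In particular, the need to
treat ties is well known.

The shortest earlier route that we know is that of Chzhen et al.~\cite{Chzhen}
and Denis et al.~\cite{Denis}, who work with specific metrics. They differentiate
the dual function under the expectation and read off fairness from the
first-order conditions. This relies on a continuity assumption, and to recover
the theorem of~\cite{CHKV} one must still add the analysis of an algorithm. Our
proof consists of that analysis alone, followed by a limit.
Table~\ref{tab:compare} summarizes the comparison.

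The tools that we use are not new. The calculation in Lemma~\ref{lem:main} is
the standard one for subgradient descent, in the regret form of
Zinkevich~\cite{Zin}. The idea of proving a minimax statement from a regret bound
is that of Freund and Schapire~\cite{FS}. Recovering primal solutions by
averaging along a dual subgradient method is studied in~\cite{LPS,NO,Neely}, and
our criterion for the existence of a minimizer is an instance of Gale's
bounded-steepness condition~\cite{Gale}. In fair classification, the closest works
in technique are those of Agarwal et al.~\cite{Agarwal} and Globus-Harris et
al.~\cite{GH}, who run no-regret dynamics over a bounded set of multipliers to
obtain approximately fair mixtures. Our contribution is the observation that,
with the multipliers left unrestricted, this one calculation proves the exact
characterization as well as the running time.

\begin{table}[t]
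\centering
\caption{How different proofs arrive at the threshold form.}
\label{tab:compare}
\small
\begin{tabular}{|l|l|l|}\hline
 & Threshold form obtained from & Ties \\ \hline
\cite{CHKV} & linear programming duality & not addressed \\ \hline
\cite{XZ} & duality and complementary slackness & assumed or perturbed away \\ \hline
\cite{Chzhen,Denis} & first-order conditions for the dual & assumed away \\ \hline
\cite{Zhang} & Lagrangian duality, strict feasibility & allowed \\ \hline
This paper & the running-time inequality itself & allowed \\ \hline
\end{tabular}
\end{table}

\section{Background and Notation}\label{sec:model}

Let $(X,Z,Y)$ be a random element of $\X\times[p]\times\{0,1\}$, consisting of
features, a sensitive attribute and a label. Write $G_i$ for the event $Z=i$. A
\emph{classifier} is a measurable function $f:\X\to[0,1]$, which on input $x$
predicts $1$ with probability $f(x)$. It is \emph{deterministic} if its values
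lie in $\{0,1\}$. Inside $\Pr[\cdot]$, the symbol $f$ denotes the prediction.
Inside $\E[\cdot]$, we omit the argument $X$. Norms and distances are Euclidean,
$\I$ is the indicator function, and $t_+:=\max\{t,0\}$.

\begin{definition}[\textbf{Linear group performance and Group-Fair}~\cite{CHKV}]
A linear group performance function $q=(q_1,\dots,q_p)$ has the form
\[
q_i(f)=\alpha^{(i)}_0+\sum_{j=1}^k\alpha^{(i)}_j\Pr[f=1\mid G_i,\A^{(i)}_j],
\]
where neither the coefficients nor the events $\A^{(i)}_j$ depend on $f$, and
$\pi^{(i)}_j:=\Pr[G_i,\A^{(i)}_j]>0$. For $\ell,u\in[0,1]^p$ with $\ell\le u$,
let $B:=\prod_i[\ell_i,u_i]$. The problem is
\begin{equation}\tag{Group-Fair}
\min_f\ \Pr[f\ne Y]\quad\text{subject to}\quad q(f)\in B.
\end{equation}
\end{definition}

\noindent
Both the objective and the constraints are affine in $f$. To see this, put
\[
a_i:=\alpha^{(i)}_0,\qquad \eta(x):=\Pr[Y=1\mid X=x],\qquad
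\psi_i(x):=\sum_{j=1}^k\frac{\alpha^{(i)}_j}{\pi^{(i)}_j}
\Pr[G_i,\A^{(i)}_j\mid X=x].
\]
Conditioning on $X$ gives
\begin{equation}\label{eq:affine}
q(f)=a+\E[\psi f],\qquad \Pr[f\ne Y]=\Pr[Y=1]-2v(f),\qquad
v(f):=\E[(\eta-\tfrac12)f].
\end{equation}
So Group-Fair asks to maximize $v(f)$ subject to $q(f)\in B$. For
$\lambda\in\R^p$, the score, the threshold rule and the objective
of~\cite{CHKV} are
\begin{gather*}
s_\lambda(x):=\eta(x)-\tfrac12+\ip{\lambda}{\psi(x)},\qquad
f_\lambda(x):=\I[s_\lambda(x)>0],\\
\phi(\lambda):=\E[(s_\lambda)_+]+\sum_{i}(a_i-u_i)\lambda_i
+\sum_i(u_i-\ell_i)(\lambda_i)_+ .
\end{gather*}
Let $z_\lambda$ be the corner of $B$ whose $i$th coordinate is $\ell_i$ if
$\lambda_i>0$ and $u_i$ otherwise. Then
\begin{equation}\label{eq:phi}
\phi(\lambda)=\E[s_\lambda f_\lambda]+\ip{\lambda}{a-z_\lambda}.
\end{equation}

\begin{remark}[\textbf{Model of computation}]
We use ``polynomial time'' in the sense of~\cite[Section 4.2]{CHKV}. One can
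sample $X$ and evaluate $\eta$ and $\psi$. The task is to minimize $\phi$ up to
expected additive error $\eps$, in time polynomial in $1/\eps$,
$\|\lambda^\star\|$ and
\[
G:=2\sum_i(1+|a_i|)^2+\frac{2pk^2\alpha_{\max}^2}{\pi_{\min}},
\]
where $\alpha_{\max}:=\max_{i,j}|\alpha^{(i)}_j|$ and
$\pi_{\min}:=\min_{i,j}\pi^{(i)}_j$. The bound obtained there is
$4G\|\lambda^\star\|^2/\eps^2$ steps.
\end{remark}

\section{Theoretical Results}\label{sec:results}

\subsection{Algorithm and Main Theorem for Group-Fair}

Algorithm~\ref{alg:main} has two modes. The sampled mode is the iteration
of~\cite{CHKV}; a step costs one sample, one evaluation of $(\eta,\psi)$ and
$O(p)$ arithmetic operations. The exact mode replaces the sample by its mean, so
nothing in it is random. The proof of the theorem uses the exact mode only as a
mathematical construction.

\begin{algorithm}[htb]
\caption{Averaged descent for Group-Fair}\label{alg:main}
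\KwIn{A step size $c>0$ and a number of steps $T\ge1$.}
$\lambda^0\leftarrow0$\;
\For{$t=0,\dots,T-1$}{
$f^t\leftarrow f_{\lambda^t}$ and $z^t\leftarrow z_{\lambda^t}$\;
\emph{Sampled mode:} draw a fresh copy $X_t$ of $X$ and set
$g^t\leftarrow a+\psi(X_t)f^t(X_t)-z^t$\;
\emph{Exact mode:} set $g^t\leftarrow q(f^t)-z^t$\;
$\lambda^{t+1}\leftarrow\lambda^t-c\,g^t$\;
}
Return the averages $\bar\lambda,\bar f,\bar z$ of $\lambda^t,f^t,z^t$ over
$t=0,\dots,T-1$\;
\end{algorithm}

\begin{theorem}[\textbf{Characterization, computation and existence}]
\label{thm:main}
Suppose that Group-Fair is feasible. Then it has an optimal classifier
$f^\star$, the function $\phi$ is convex, and $v(f^\star)=\inf\phi$. Moreover:
\begin{enumerate}
\item If $\lambda^\star$ minimizes $\phi$, then every optimal classifier equals
$\I[s_{\lambda^\star}>0]$ almost surely on $\{s_{\lambda^\star}\ne0\}$. In
particular, if $\Pr[s_{\lambda^\star}(X)=0]=0$, then $\I[s_{\lambda^\star}>0]$ is
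feasible and optimal, both among all classifiers and among deterministic ones.
\item If $\lambda^\star$ minimizes $\phi$ and $\eps>0$, then
Algorithm~\ref{alg:main} with $c=\eps/G$ and
$T\ge G\|\lambda^\star\|^2/\eps^2$ satisfies
$\E[\phi(\bar\lambda)]\le\phi(\lambda^\star)+\eps$.
\item For $R\ge0$, the function $\phi$ has a minimizer of norm at most $R$ if and
only if
\begin{equation}\label{eq:steep}
v(f)\le v(f^\star)+R\cdot\dist(q(f),B)\quad\text{for every classifier }f.
\end{equation}
Such a minimizer exists with $R=1/(2\sigma)$ if some classifier meets all
constraints with slack $\sigma>0$, and with some $R$ if $\X$ is finite.
\end{enumerate}
\end{theorem}

\noindent
Parts 1 and 2 are the two assertions of~\cite[Theorem 3.2]{CHKV}, whose proof
also assumes feasibility. Part 3 is not needed for them; it describes when
$\lambda^\star$ exists.

\subsection{Necessity of the Two Provisos}\label{sec:examples}

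The original statement claims that some $f_\lambda$ is optimal for all $\ell$ and
$u$. In each example below, a deterministic optimal classifier exists and yet no
$f_\lambda$ is even feasible. In both, $X$ is uniform on $[0,1]$, and $Z$ is
uniform on $\{1,2\}$ and independent of $(X,Y)$.

\begin{example}[\textbf{A minimizer, but ties}]
Let $\eta\equiv1/4$, $q_i(f)=\Pr[f=1\mid G_i]$ and $B=[1/3,2/3]^2$. Then
$\psi_i\equiv1$, so every $f_\lambda$ is identically $0$ or identically $1$, and
is infeasible. The classifier $\I[x\le1/3]$ is optimal. The classifier
$\I[x\le1/2]$ has slack $1/6$, so $\phi$ has a minimizer.
\end{example}

\begin{example}[\textbf{No ties, but no minimizer}]
Let $\eta(x)=x$, $q_i(f)=\Pr[f=1\mid G_i,Y=1]$ and $\ell_i=u_i=1$. Then
$\psi_i(x)=2x$, and $f$ is feasible exactly when $f=1$ almost surely. The score
$s_\lambda(x)=(1+2\lambda_1+2\lambda_2)x-1/2$ is negative near $0$, so no
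$f_\lambda$ is feasible. It has at most one zero, so by Part 1 the function
$\phi$ has no minimizer.
\end{example}

\section{Details of Section~\ref{sec:results}: Proof of the Main Theorem}
\label{sec:proof}

For a classifier $f$, a point $z\in B$ and $\lambda\in\R^p$, define
\[
L(f,z,\lambda):=v(f)+\ip{\lambda}{q(f)-z}=\E[s_\lambda f]+\ip{\lambda}{a-z}.
\]
Subtracting this from~\eqref{eq:phi} gives
\begin{equation}\label{eq:gap}
\phi(\lambda)-L(f,z,\lambda)
=\E\big[|s_\lambda|\,|f-f_\lambda|\big]+\ip{\lambda}{z-z_\lambda}.
\end{equation}
Both terms on the right are nonnegative, and both vanish at
$(f,z)=(f_\lambda,z_\lambda)$. Thus $\phi(\lambda)=\max_{f,z}L(f,z,\lambda)$ is a
maximum of affine functions of $\lambda$, and is convex.

\begin{lemma}[\textbf{The inequality}]\label{lem:main}
In either mode of Algorithm~\ref{alg:main}, for every $\mu\in\R^p$,
\begin{equation}\label{eq:main}
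\E[\phi(\bar\lambda)]\le\E[L(\bar f,\bar z,\mu)]+\frac{\|\mu\|^2}{2cT}+\frac{cG}{2}.
\end{equation}
Here the expectations are over the samples, and can be dropped in exact mode.
\end{lemma}

\begin{proof}
Expand the square:
\[
\|\lambda^{t+1}-\mu\|^2
=\|\lambda^t-\mu\|^2-2c\ip{\lambda^t-\mu}{g^t}+c^2\|g^t\|^2 .
\]
Given $\lambda^t$, the inner product has mean
$\ip{\lambda^t-\mu}{q(f^t)-z^t}=\phi(\lambda^t)-L(f^t,z^t,\mu)$. Also
$\E\|g^t\|^2\le2\sum_i\big((1+|a_i|)^2+\E[\psi_i^2]\big)\le G$, because
$|\psi_i|\le k\alpha_{\max}/\pi_{\min}$ and $\E|\psi_i|\le k\alpha_{\max}$. Taking
expectations and summing over $t$,
\[
0\le\|\mu\|^2-2c\sum_{t<T}\E\big[\phi(\lambda^t)-L(f^t,z^t,\mu)\big]+c^2GT .
\]
Divide by $2cT$, and use that $\phi$ is convex and $L$ is affine in $(f,z)$.
\end{proof}

\subsection{Characterization Result in Theorem~\ref{thm:main}}

We use one textbook fact: a bounded sequence in a Hilbert space has a weakly
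convergent subsequence~\cite[Theorem 3.18]{Brezis}. For finite $\X$, this is the
Bolzano--Weierstrass theorem.

\begin{proof}[Proof of the opening claims and of Part 1]
Run the exact mode with $c=1/\sqrt T$ for $T=1,2,\dots$. Along a subsequence,
$\bar z$ converges to some $z^\star\in B$, and $\bar f$ converges to some
$f^\star$ weakly in $L^2$ of the law of $X$. Testing against indicator functions
shows that $0\le f^\star\le1$ almost surely, so we may take $f^\star$ to be a
classifier. By~\eqref{eq:affine}, $v(\bar f)\to v(f^\star)$ and
$q(\bar f)\to q(f^\star)$. For every feasible $f$ and every $\mu\in\R^p$, we now
have
\begin{equation}\label{eq:sandwich}
v(f)\ \le\ \inf\phi\ \le\ v(f^\star)+\ip{\mu}{q(f^\star)-z^\star}.
\end{equation}
The first inequality holds because $v(f)=L(f,q(f),\lambda)\le\phi(\lambda)$ for
all $\lambda$. The second is the limit of~\eqref{eq:main}, whose last two terms
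sum to $(\|\mu\|^2+G)/(2\sqrt T)$.

Since a feasible $f$ exists, the right side of~\eqref{eq:sandwich} is an affine
function of $\mu$ that is bounded below. Its slope is therefore zero, that is,
$q(f^\star)=z^\star\in B$. So $f^\star$ is feasible, and~\eqref{eq:sandwich} shows
that it is optimal with $v(f^\star)=\inf\phi$.

Finally, let $f$ be any optimal classifier. Taking $z=q(f)$ in~\eqref{eq:gap}
gives
\[
\E\big[|s_\lambda|\,|f-f_\lambda|\big]\le\phi(\lambda)-\inf\phi
\qquad\text{for all }\lambda .
\]
At $\lambda=\lambda^\star$ the right side is zero, so $f=f_{\lambda^\star}$ almost
surely on $\{s_{\lambda^\star}\ne0\}$.
\end{proof}

\begin{remark}
In the case of the original statement, where $\lambda^\star$ exists and ties have
probability zero, even weak compactness is unnecessary. Indeed, \eqref{eq:gap}
and~\eqref{eq:main} at $\lambda^\star$ give
$\E[|s_{\lambda^\star}|\,|\bar f-f_{\lambda^\star}|]\to0$. Hence
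$\limsup\E|\bar f-f_{\lambda^\star}|\le\Pr[|s_{\lambda^\star}|\le r]$ for every
$r>0$. So $\bar f\to f_{\lambda^\star}$ in $L^1$, and the proof runs with
$f^\star=f_{\lambda^\star}$.
\end{remark}

\subsection{Computation Result in Theorem~\ref{thm:main}}

\begin{proof}[Proof of Part 2]
Put $\mu=\lambda^\star$ in~\eqref{eq:main}. We have
$L(\bar f,\bar z,\lambda^\star)\le\phi(\lambda^\star)$, and each of the last two
terms is at most $\eps/2$.
\end{proof}

\noindent
This completes the proof of both assertions of~\cite[Theorem 3.2]{CHKV} in their
corrected form.

\subsection{Existence Result in Theorem~\ref{thm:main}}

\begin{proof}[Proof of Part 3]
Let $\lambda^\star$ be a minimizer of norm at most $R$. Given $f$, let $z$ be the
point of $B$ nearest to $q(f)$. Then
$v(f)-R\|q(f)-z\|\le L(f,z,\lambda^\star)\le\phi(\lambda^\star)=v(f^\star)$, which
is~\eqref{eq:steep}.

Conversely, assume~\eqref{eq:steep}. Run the exact mode with $c=1/\sqrt T$, but
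project each new iterate onto the ball $\|\lambda\|\le R$. Projection does not
increase the distance to any $\mu$ in the ball, so the proof of~\eqref{eq:main}
still applies to such $\mu$. Choose $\mu$ of length $R$ opposite to
$q(\bar f)-\bar z$. Then
$L(\bar f,\bar z,\mu)=v(\bar f)-R\|q(\bar f)-\bar z\|\le v(f^\star)$, and so
$\phi(\bar\lambda)\le\inf\phi+(R^2+G)/(2\sqrt T)$. As $T$ is arbitrary, the minimum
of the continuous function $\phi$ on the ball equals $\inf\phi$.

If $f$ has slack $\sigma$ and $\lambda\ne0$, then
$z:=q(f)-\sigma\lambda/\|\lambda\|$ lies in $B$. Values of $v$ differ by at most
$1/2$, and $\phi(0)=\max v$, so
\[
\phi(\lambda)\ge L(f,z,\lambda)=v(f)+\sigma\|\lambda\|
\ge\phi(0)-\tfrac12+\sigma\|\lambda\|.
\]
Thus $\phi$ attains its infimum in the ball of radius $1/(2\sigma)$. If $\X$ is
finite, then $\phi$ is a maximum of finitely many affine functions and is bounded
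below, so it attains its infimum.
\end{proof}

\subsection{Extension to Other Models and to Linear-Fractional Metrics}

Apart from the value of $G$, the proofs used only that $q(f)=a+\E[\psi f]$ with
$\psi$ bounded, and that $B$ is a bounded box. To let classifiers see the
sensitive attribute, replace $X$ by $(X,Z)$. To impose several metrics, or to use
overlapping groups, add coordinates to $q$.

Now let $q_i=N_i/D_i$, where $N_i$ and $D_i$ have the affine form above.
Following~\cite{CHKV}, we read $\ell_i\le q_i(f)\le u_i$ as
\[
N_i(f)-\ell_iD_i(f)\ge0\qquad\text{and}\qquad u_iD_i(f)-N_i(f)\ge0,
\]
which is equivalent to it when $D_i(f)>0$. Collect the left sides into
$q'(f)=a'+\E[\psi'f]\in\R^{2p}$, and fix $M>\sup_{r,f}|q'_r(f)|$. Then
Theorem~\ref{thm:main} holds for $q'$, with $B=[0,M]^{2p}$ and
$G=2\sum_r\big((M+|a'_r|)^2+\E[(\psi'_r)^2]\big)$. If $\lambda$ has a negative
coordinate and $\lambda_+$ is its coordinatewise positive part, then
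\[
\phi(\lambda)\ge L(f_{\lambda_+},z_\lambda,\lambda)
=\phi(\lambda_+)+\sum_{r:\,\lambda_r<0}|\lambda_r|\big(M-q'_r(f_{\lambda_+})\big)
>\phi(\lambda_+).
\]
So it suffices to minimize over $\lambda\ge0$, where
$\phi(\lambda)=\E[(s_\lambda)_+]+\ip{\lambda}{a'}$. This is the program
of~\cite[Theorem 4.11]{CHKV}, and that theorem follows with the same two provisos.

\section{Conclusion and Discussion}

The threshold form of the optimal fair classifier needs no argument of its own:
it is the limiting case of the inequality that bounds the running time. The
argument covers every feasible instance, with or without ties. It also yields a
nearly fair and nearly optimal classifier when no multiplier exists
(Corollary~\ref{cor:classifier}). The step count there is cubic in the inverse
accuracy, and it would be interesting to know whether an equally short argument
gives a quadratic one.

\appendix

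\section{Consequences for the Meta-Algorithm}\label{app:meta}

Nothing in this appendix is needed for Theorem~\ref{thm:main}. Call $f$ a
\emph{$\delta$-solution} of Group-Fair if $\dist(q(f),B)\le\delta$ and its error
exceeds the optimal error by at most $\delta$. Theorem~\ref{thm:main} describes the
$0$-solutions. The exact mode computes $\delta$-solutions with neither proviso,
and it can be run with the oracle for probabilities of events assumed
in~\cite[Section 2]{CHKV}.

\begin{corollary}[\textbf{Computing a classifier}]\label{cor:classifier}
Suppose that $q$ is linear, Group-Fair is feasible and $0<\delta\le1$. In exact
mode with $c=\delta/G$ and $T\ge2G/\delta^3$, the output $\bar f$ is a
$\delta$-solution.
\end{corollary}

\begin{proof}
Let $d:=q(\bar f)-\bar z$ and put $\mu=-cTd$ in~\eqref{eq:main}. This gives
$v(f^\star)\le v(\bar f)-cT\|d\|^2/2+\delta/2$, that is,
\[
\Pr[\bar f\ne Y]+cT\|d\|^2\le\Pr[f^\star\ne Y]+\delta .
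\]
The error bound follows, and so does $\|d\|^2\le2/(cT)\le\delta^2$.
\end{proof}

The meta-algorithm of~\cite{CHKV} aims at the constraint $\Delta(f)\ge0$, where
$\Delta(f):=\min_iq_i(f)-\tau\max_iq_i(f)$, $\tau\in(0,1]$, and $q$ takes values
in $[0,1]^p$. It works with an estimate of the distribution. We mark quantities
computed under the estimate by a hat, write $d_{TV}$ for its total variation
distance from the true distribution, and put
$\kappa:=2\sup_{i,f}|\hat q_i(f)-q_i(f)|$. Given $\eps>0$, consider the boxes
\[
B_j:=\big[(j-1)\eps,\ \min\{1,j\eps/\tau\}\big]^p,\qquad
j=1,\dots,\lceil\tau/\eps\rceil .
\]
On each box, run under the estimate a procedure that returns a $\delta$-solution
whenever the box is feasible. Discard any output whose $\hat q$ is farther than
$\delta$ from its box. Let $f$ be the remaining output of least estimated error.

\begin{corollary}[\textbf{Guarantee for the meta-algorithm}]
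If $h$ is any classifier with $\Delta(h)\ge\kappa$, then
\[
\Pr[f\ne Y]\le\Pr[h\ne Y]+2d_{TV}+\delta
\qquad\text{and}\qquad
\Delta(f)\ge-\eps-\kappa-2\delta .
\]
\end{corollary}

\noindent
The case $\delta=0$ is the guarantee of~\cite[Theorem 3.4]{CHKV}, and the grid
argument below is theirs.

\begin{proof}
We have $|\hat\Delta-\Delta|\le\kappa$, so $\hat\Delta(h)\ge0$. Let
$m:=\max_i\hat q_i(h)$ and $j:=\max\{1,\lceil\tau m/\eps\rceil\}$. Then
$(j-1)\eps\le\tau m\le\hat q_i(h)\le m\le j\eps/\tau$ for all $i$, so
$\hat q(h)\in B_j$. The output for $B_j$ is therefore kept, and the estimated error
of $f$ exceeds that of $h$ by at most $\delta$. Passing to the true distribution
changes each error by at most $d_{TV}$. Finally, $\hat q(f)$ is within $\delta$ of
one of the boxes, so $\hat\Delta(f)\ge-\eps-2\delta$.
\end{proof}

\end{document}
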